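# Lattice-free sets, split covers, and the number of branches in multi-branch split cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $t(n)$ be the least integer $t$ such that every valid inequality for every rational polyhedral mixed-integer set with $n$ integer variables is a $t$-branch split cut. Dash, Dobbs, Günlük, Nowicki and Świrszcz showed that this number is finite, with an upper bound of the form $n^{O(n)}$ and a lower bound of $3\cdot 2^{n-2}$. We prove that $2^n-1\le t(n)=O(n^7 4^n)$ for $n\ge 2$. The upper bound comes from a covering theorem: the rational points of a convex set in $\mathbb R^n$ without integer points lie in $O(n^74^n)$ split sets. The lower bound is given by a facet-defining inequality of a set with one continuous variable. Thus the number of branches needed is singly exponential. We do not determine the base, which lies between 2 and 4.

**Mathematics Subject Classification** 90C11 · 52C07

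## 1 Introduction

Split cuts do not suffice to describe the convex hull of a mixed-integer set, even when they are applied repeatedly [5]. This has led to the study of cuts from lattice-free sets [2] and of the $t$-branch split cuts of Li and Richard [13], which remove $t$ split sets at once. For two integer variables, three branches give all facets [6]. Dash, Dobbs, Günlük, Nowicki and Świrszcz [7] proved that, for $n$ integer variables, every facet-defining inequality is an $h(n)$-branch split cut, where $h(n)$ does not depend on the data. They also showed that $3\cdot2^{n-2}$ branches can be necessary, and noted that this number can be raised by one.

The function $h(n)$ arises from applying the flatness theorem once in each dimension, and it is at least the product of the flatness constants in dimensions $1,\dots,n$. The flatness constant in dimension $d$ is at least $d$, and Wang and Xue [19] recently showed that it is at most $2d$. Hence $h(n)$ is $n!\,2^{O(n)}$ with the best flatness bounds, and no further progress on flatness can bring it below $n!$.

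In this paper we show that the least sufficient number of branches, $t(n)$, satisfies
$$2^n-1\;\le\; t(n)\;=\;O(n^7\,4^n)\qquad(n\ge2).$$
The upper bound applies to all valid inequalities of rational polyhedral mixed-integer sets, bounded or not. Each inequality is obtained from one disjunction applied to the original relaxation. The lower bound improves on [7] for $n\ge4$. Up to a polynomial factor, the upper bound is the square of the lower bound.

The closest recent work concerns the running time of integer programming. Reis and Rothvoss [18] obtained $(\log n)^{O(n)}$. Luo [14] obtained $2^{O(n)}$, and reports concurrent work of Letwin, Reis and Rothvoss. These algorithms enumerate affine subspaces rather than split sets, and we know of no stated bound on $t(n)$ derived from them. It is natural to expect that some bound $2^{O(n)}$ can be extracted from Luo's search tree. That paper is not concerned with the base: the node count in its overview is $\binom{8n}{n}$, about $20.4^n$, up to a polynomial factor. We do not build a search tree. We show that any finite list of rational points with no integer point in its convex hull has a fraction $4^{-n}/\mathrm{poly}(n)$ of its entries in a single split set. An $\varepsilon$-net argument then produces the cover.

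Several ingredients come from earlier work.

- Luo [14] finds lattice points by applying Hörmander's theorem to products of Laurent polynomials that vanish at $(1,\dots,1)$. Lemma 3.4 below is a variant of his rounding theorem. Wang and Xue [19] use a related minimization over orders of vanishing, which they adapt from an OpenAI preprint on Fujita's conjecture.
- Our invariant $\sigma$ is modelled on the basis-type thresholds of Fujita and Odaka [10], and the first step in the proof of Lemma 3.4 follows Zhuang [21].
- The use of the lattice generated by the points themselves, and the base 4 that results from counting polynomials, have a precedent in Zakharov's work on the Erdős–Ginzburg–Ziv problem [20].

What we add is a version of the invariant that cannot decrease when points are deleted (Lemma 3.3), and its use to find a split set containing many points (Lemma 3.6).

## 2 Preliminaries

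We consider sets
$$P=P^{LP}\cap(\mathbb Z^n\times\mathbb R^l),\qquad P^{LP}=\{(x,y)\in\mathbb R^{n+l}:Ax+Gy\le b\},\tag{1}$$
with rational $A$, $G$ and $b$.

### 2.1 Multi-branch split cuts and lattice width

For $a\in\mathbb Z^n\setminus\{0\}$ and $\beta\in\mathbb Z$, the *split set* with *defining vector* $a$ is
$$S(a,\beta)=\{x\in\mathbb R^n:\beta<a^Tx<\beta+1\}.$$
A linear inequality is a *$t$-branch split cut* for $P$ if there are split sets $S_1,\dots,S_t$ such that it holds for all $(x,y)\in P^{LP}$ with $x\notin S_1\cup\dots\cup S_t$. We write $t(n)$ for the least $t$ such that, for every $l$ and every $P$ as in (1), all linear inequalities valid for $P$ are $t$-branch split cuts.

As in [7], a set is *strictly lattice-free* if it contains no integer point. For a compact convex set $Q$ and $r\in\mathbb R^n$, let
$$w(Q,r)=\max\{r^T(x-x'):x,x'\in Q\}.$$
This is a seminorm in $r$. Let $f(n)\ge 1$ be such that every strictly lattice-free compact convex set $Q\subset\mathbb R^d$, $1\le d\le n$, has $w(Q,a)\le f(n)$ for some primitive $a\in\mathbb Z^d$. By [3] we may take $f(n)=O(n^{3/2})$. Lower-dimensional sets are included, since they can be thickened slightly.

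We use the $\varepsilon$-net theorem in the following form [15, Theorem 10.2.4]. If a set system on a finite probability space has VC-dimension at most $D$, and $\tau\ge2$, then some $O(D\tau\log\tau)$ elements meet every member of measure at least $1/\tau$.

### 2.2 Vanishing of Laurent polynomials

Let $\mathbb T=(\mathbb C\setminus\{0\})^d$, with identity $\mathbf 1$. Let $\mathfrak a$ be a nonzero ideal of Laurent polynomials, with generators $p_1,\dots,p_k$, and put $|\mathfrak a|=(\sum|p_j|^2)^{1/2}$.

A *divisor over* $\mathbb T$ is a prime divisor $E$ on a smooth variety with a projective birational morphism to $\mathbb T$. It has a valuation $\operatorname{ord}_E$, an integer log discrepancy $A_E\ge1$, and a *center*, which is its image in $\mathbb T$. The *Arnold multiplicity* of $\mathfrak a$ at $z$, the reciprocal of the log canonical threshold, is
$$\operatorname{Arn}_z(\mathfrak a)=\max\{\operatorname{ord}_E(\mathfrak a)/A_E: z\text{ lies in the center of }E\}.$$
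The maximum is attained. We need five standard facts. The first three are in [17, Theorems 1.1, 1.2 and Properties 1.14, 1.16, 1.23, 1.24].

**(F1)** For $\gamma>0$, the function $|\mathfrak a|^{-2\gamma}$ is integrable near $z$ if and only if $\gamma\operatorname{Arn}_z(\mathfrak a)<1$.

**(F2)** $\operatorname{Arn}_z(\mathfrak a\mathfrak b)\le\operatorname{Arn}_z(\mathfrak a)+\operatorname{Arn}_z(\mathfrak b)$. If $\mathfrak a$ vanishes to order $k$ at $z$, then $\operatorname{Arn}_z(\mathfrak a)\ge k/d$.

**(F3)** In an algebraic family of nonzero ideals, $\operatorname{Arn}_{\mathbf 1}$ takes finitely many values and is upper semicontinuous.

**(F4)** Let $\gamma>0$ be rational, with $\gamma\operatorname{ord}_E(\mathfrak a)\le A_E$ for all $E$. Call the center of $E$ an *lc center* if equality holds for $E$. Then every irreducible component of the intersection of two lc centers is an lc center.

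For divisors in place of ideals, (F4) is [12, Proposition 1.5]. The stated form follows by applying that result to $(\gamma/k)(D_1+\dots+D_k)$, where $k>\gamma$ and the $D_j$ are defined by general linear combinations of the generators. This divisor has the same lc centers.

**(F5)** (Hörmander; see [11, Theorem 4.2.6] or [8, Theorem VIII.6.9].) Let $\varphi\not\equiv-\infty$ be plurisubharmonic on $\mathbb T$, and let $0<\eta\le1$. Let $\alpha$ be a smooth, compactly supported, $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\varphi}<\infty$. Then there is a function $v$ with $\bar\partial v=\alpha$ and
$$\int_{\mathbb T}|v|^2e^{-\varphi}(1+\|z\|^2)^{-\eta}<\infty.$$

Finally, a basis of a finite-dimensional vector space is *compatible* with a chain of subspaces if each subspace is spanned by part of the basis. Any two chains have a common compatible basis [1, Lemma 3.1].

## 3 Valid inequalities as $t$-branch split cuts

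We attach a number $\sigma$ to a list of rational points. It is large when the list is long. When it is large, some sublist has a point of the affine lattice it generates deep inside its convex hull. If that hull is strictly lattice-free, we obtain a new direction of small width, and we delete the points that are fractional in this direction. This can happen at most $n$ times, so many points must be deleted in one of the steps.

### 3.1 Configurations of rational points

**Definition 3.1** A *configuration of rank $s$* is a finite nonempty family $\mathcal X=(x_i,g_i)_{i\in I}$, with points $x_i\in\mathbb Q^n$ and labels $g_i\in\mathbb C^s$, such that

(a) any $s$ or fewer labels are linearly independent, and

(b) no point occurs more than $s$ times.

For $c\in\mathbb C^I$ and $w\in\mathbb C^n$, put
$$\Phi_c(w)=\sum_{i\in I}c_i\,e^{x_i^Tw}\,g_i .$$
By (a) and (b), $\Phi_c$ is not identically zero when $c\ne0$. For a basis $\mathcal B$ of $\mathbb C^I$, let
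$$F_{\mathcal B}=\prod_{c\in\mathcal B}\|\Phi_c\|,\qquad \lambda(\mathcal B)=\inf\{\alpha>0:F_{\mathcal B}^{-2/\alpha}\text{ is integrable near }0\}.$$
Define
$$\sigma(\mathcal X)=\frac1{|I|}\sup_{\mathcal B}\lambda(\mathcal B).$$

This number can be computed on a torus. Fix $i_0\in I$, and let $\Lambda$ be the lattice generated by the differences $x_i-x_{i_0}$. If $\Lambda=\{0\}$, then $\sigma(\mathcal X)=0$. Otherwise choose a basis $\ell_1,\dots,\ell_d$ of $\Lambda$, and let $m_i\in\mathbb Z^d$ be the coordinate vector of $x_i-x_{i_0}$. The map $w\mapsto z=(e^{\ell_1^Tw},\dots,e^{\ell_d^Tw})$ is a submersion onto $\mathbb T$, and
$$\Phi_c(w)=e^{x_{i_0}^Tw}\,\Psi_c(z),\qquad\text{where }\ \Psi_c(z)=\sum_{i\in I}c_iz^{m_i}g_i .$$
Let $\mathfrak a_c$ be the ideal generated by the $s$ components of $\Psi_c$, and let $\mathfrak a_{\mathcal B}=\prod_{c\in\mathcal B}\mathfrak a_c$. By (F1) and Fubini's theorem,
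$$\lambda(\mathcal B)=\operatorname{Arn}_{\mathbf 1}(\mathfrak a_{\mathcal B}).\tag{2}$$
By (F3), the supremum defining $\sigma$ is attained and is rational. Every nonempty subfamily of $\mathcal X$ is a configuration of rank $s$, and (2) holds for its bases on the same torus.

**Lemma 3.2** *If $\mathcal X$ has rank $s$ and $N=s\binom{2n+2}{n+1}$ members, then $\sigma(\mathcal X)\ge(n+1)/n$.*

*Proof* Let $V_k$ be the space of those $c$ for which $\Phi_c$ vanishes to order at least $k$ at $0$. It is defined by $s\binom{n+k-1}{n}$ linear equations. Take a basis $\mathcal B$ compatible with the chain $(V_k)$. The order of vanishing of $\mathfrak a_{\mathcal B}$ at $\mathbf 1$ is
$$\sum_{k\ge1}\dim V_k\ \ge\ \sum_{k=1}^{n+2}\Big(N-s\binom{n+k-1}{n}\Big)=(n+2)N-s\binom{2n+2}{n+1}=(n+1)N.$$
Since $N>s$, the points are not all equal, so $1\le d\le n$. Now apply (2) and (F2). □

The labels allow us to delete any member of a configuration at the cost of one unit of rank.

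**Lemma 3.3** *Let $\mathcal X$ have rank $s$ and $\sigma(\mathcal X)>0$, and suppose that no point occurs more than $s-1$ times. For every $j\in I$, the points $(x_i)_{i\ne j}$ can be labelled to form a configuration $\mathcal X'$ of rank $s-1$ with $\sigma(\mathcal X')\ge\sigma(\mathcal X)$.*

*Proof* As $\sigma(\mathcal X)>0$, we have $|I|\ge2$. Let $\pi:\mathbb C^s\to\mathbb C^{s-1}$ be linear with kernel $\mathbb Cg_j$, and label $x_i$ by $\pi g_i$. Any $s-1$ or fewer new labels are independent, because the old ones are independent together with $g_j$. If $c'$ is the restriction of $c\in\mathbb C^I$ to $I\setminus\{j\}$, then the function associated with $c'$ in $\mathcal X'$ is $\pi\Phi_c$.

Let $\mathcal B$ attain $\sigma(\mathcal X)$, and write the unit vector $e_j$ as $\sum_{c\in\mathcal B}\alpha_cc$. Since $\Phi_{e_j}(0)=g_j\ne0$, some $c^0\in\mathcal B$ has both $\alpha_{c^0}\ne0$ and $\Phi_{c^0}(0)\ne0$.

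The first property shows that the restrictions of the vectors in $\mathcal B\setminus\{c^0\}$ form a basis $\mathcal B'$ of $\mathbb C^{I\setminus\{j\}}$. The second shows that $F_{\mathcal B'}\le C F_{\mathcal B}$ near $0$, for some constant $C$. Thus $\lambda(\mathcal B')\ge\lambda(\mathcal B)$, while $\mathcal X'$ has fewer members than $\mathcal X$. □

### 3.2 Lattice points in minimal configurations

Call $\mathcal X$ *minimal* if every proper nonempty subfamily has a smaller value of $\sigma$. Every configuration has a minimal subfamily whose value of $\sigma$ is at least its own: among the subfamilies maximizing $\sigma$, take one with fewest members.

**Lemma 3.4** *Let $\mathcal X$ be minimal, with $\sigma=\sigma(\mathcal X)>0$, and let $Q$ be the convex hull of its points. For every $u$ in the linear span of $\Lambda$, the set $\sigma^{-1}(Q-x_{i_0})+u$ contains a point of $\Lambda$.*

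*Proof* Let $N=|I|$ and $\gamma=1/(N\sigma)$. The torus acts on $\mathbb C^I$ by $(\zeta\cdot c)_i=\zeta^{m_i}c_i$, and $\Psi_{\zeta\cdot c}(z)=\Psi_c(\zeta z)$. Therefore
$$\operatorname{Arn}_\zeta(\mathfrak a_{\mathcal B})=\operatorname{Arn}_{\mathbf 1}(\mathfrak a_{\zeta\cdot\mathcal B})\le1/\gamma\qquad\text{for all }\zeta\in\mathbb T\text{ and all }\mathcal B.\tag{3}$$

For a divisor $E$ over $\mathbb T$, the sets $\{c:\operatorname{ord}_E(\mathfrak a_c)\ge k\}$ form a chain of subspaces, which we call the chain of $E$. Put $\nu(E)=\max_{\mathcal B}\operatorname{ord}_E(\mathfrak a_{\mathcal B})$. Every basis compatible with the chain of $E$ attains this maximum. By (3), $\gamma\nu(E)\le A_E$.

Call $E$, and also its center, *critical* if $\gamma\nu(E)=A_E$. A critical divisor exists, because both maxima in the definition of $\sigma$ and in (2) are attained. Translation by an element of $\mathbb T$ preserves $\nu(E)$ and $A_E$, so translates of critical centers are critical. Choose a critical divisor $E$ whose center $Z$ has least dimension, and translate so that $\mathbf 1\in Z$.

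*Step 1: $Z$ is a subtorus.* Let $\zeta\in Z$. Choose $\mathcal B$ compatible with the chains of $E$ and of its translate by $\zeta$. Then $Z$ and $\zeta Z$ are lc centers for $\mathfrak a_{\mathcal B}$ and $\gamma$, and both contain $\zeta$. By (F4), a component of $Z\cap\zeta Z$ is the center of a divisor $E'$ with $\gamma\operatorname{ord}_{E'}(\mathfrak a_{\mathcal B})=A_{E'}$. Such a divisor is critical.

By the choice of $Z$, this component has the same dimension as $Z$. Hence $\zeta Z=Z$ for all $\zeta\in Z$. So $Z$ is an irreducible closed subgroup of $\mathbb T$, that is, a subtorus.

*Step 2: $Z=\{\mathbf 1\}$.* Otherwise there is $k\in\mathbb Z^d\setminus\{0\}$ such that $\xi^k=(\xi^{k_1},\dots,\xi^{k_d})$ lies in $Z$ for all $\xi\ne0$. Put $I_j=\{i:k^Tm_i=j\}$. The vectors $m_i$ generate $\mathbb Z^d$ and $m_{i_0}=0$, so at least two of these sets are nonempty.

Choose $\mathcal B$ compatible both with the chain of $E$ and with the chain of subspaces $\bigoplus_{j'\ge j}\mathbb C^{I_{j'}}$. For $c\in\mathcal B$, let $j(c)$ be the least $j$ such that $c$ is nonzero on $I_j$, and set
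$$c(\xi)=\xi^{-j(c)}\,(\xi^k\cdot c).$$
This is a polynomial in $\xi$. The vectors $c(\xi)$ form a basis $\mathcal B(\xi)$ for every $\xi\in\mathbb C$, and $\mathcal B(0)$ is a union of bases of the spaces $\mathbb C^{I_j}$.

For $\xi\ne0$, the point $\xi^k$ lies in the center of $E$. Consequently
$$\operatorname{Arn}_{\mathbf 1}(\mathfrak a_{\mathcal B(\xi)})=\operatorname{Arn}_{\xi^k}(\mathfrak a_{\mathcal B})\ge\nu(E)/A_E=N\sigma .$$
By (F3), the same lower bound holds at $\xi=0$. Let $\mathcal X_j$ be the subfamily indexed by $I_j$. Then (F2) and minimality give
$$\operatorname{Arn}_{\mathbf 1}(\mathfrak a_{\mathcal B(0)})\le\sum_{j:\,I_j\ne\emptyset}|I_j|\,\sigma(\mathcal X_j)<N\sigma,$$
a contradiction.

*Step 3: a lattice point.* Identify $\Lambda$ with $\mathbb Z^d$, so that $u\in\mathbb R^d$ and $Q-x_{i_0}=\operatorname{conv}\{m_i\}$. Let $\mathcal B$ be compatible with the chain of $E$. For rational $\eta\in(0,1)$, consider the plurisubharmonic function
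$$\varphi(z)=2(1-\eta)\gamma\sum_{c\in\mathcal B}\log\|\Psi_c(z)\|+2\eta A_E\log\|z-\mathbf 1\|+2\sum_{j=1}^d(u_j+1)\log|z_j| .$$
By (3) and (F1), $e^{-\varphi}$ is locally integrable on $\mathbb T\setminus\{\mathbf 1\}$.

Let $\mathfrak m$ be the ideal of the point $\mathbf 1$. Step 2 gives $\operatorname{ord}_E(\mathfrak m)\ge1$, so
$$(1-\eta)\gamma\operatorname{ord}_E(\mathfrak a_{\mathcal B})+\eta A_E\operatorname{ord}_E(\mathfrak m)\ge A_E .$$
Applying (F1) to a suitable product of powers of $\mathfrak a_{\mathcal B}$ and $\mathfrak m$, we see that $e^{-\varphi}$ is not integrable near $\mathbf 1$.

Let $\chi$ be smooth, compactly supported in $\mathbb T$, and equal to 1 near $\mathbf 1$. Then (F5) applies to $\alpha=\bar\partial\chi$ and gives a function $v$. Near $\mathbf 1$, the function $v$ is holomorphic and $|v|^2e^{-\varphi}$ is integrable, so $v(\mathbf 1)=0$. Hence $p=\chi-v$ is holomorphic on $\mathbb T$ and $p(\mathbf 1)=1$.

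Let $H$ be the support function of the polytope
$$K_\eta=(1-\eta)\sigma^{-1}\operatorname{conv}\{m_i\}+\eta(A_E+1)\operatorname{conv}\{0,e_1,\dots,e_d\}+u,$$
and write $y_j=\log|z_j|$. Up to additive constants, $\log\|\Psi_c\|$ is at most $\max_im_i^Ty$, and both $\log\|z-\mathbf 1\|$ and $\frac12\log(1+\|z\|^2)$ are at most $\max\{0,y_1,\dots,y_d\}$. As $\gamma N=\sigma^{-1}$, it follows that
$$\varphi(z)+\eta\log(1+\|z\|^2)\le2H(y)+2\sum_jy_j+O(1).$$
Thus $v$, and therefore $p$, is square integrable with respect to the weight $e^{-2H(y)}\prod_j|z_j|^{-2}$.

Expand $p=\sum_{m\in\mathbb Z^d}p_mz^m$. Polar coordinates and Parseval's identity give
$$\sum_m|p_m|^2\int_{\mathbb R^d}e^{2m^Ty-2H(y)}\,dy<\infty .$$
If $m\notin K_\eta$, then $m^Ty>H(y)$ on a nonempty open cone, and the integral is infinite. Since $p\ne0$, the polytope $K_\eta$ contains an integer point. Letting $\eta\to0$ proves the lemma, because the limit polytope is compact and $\mathbb Z^d$ is discrete. □

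### 3.3 Split sets that contain many points

Put
$$M=\tfrac12(n+1)^2f(n),\qquad R=n(nM+2),\qquad \tau=(R+1)\binom{2n+2}{n+1}.$$

**Lemma 3.5** *Let $Q\subset\mathbb R^n$ be a strictly lattice-free polytope, and let $q$ be its centroid in its affine hull. Let $a_1,\dots,a_k$ be part of a basis of $\mathbb Z^n$, where $0\le k\le n$. Suppose that some $b\in\frac n{n+1}Q+\frac1{n+1}q$ has $a_j^Tb\in\mathbb Z$ for all $j\le k$. Then $k<n$, and there are $a\in\mathbb Z^n$ and $r\in a+\operatorname{span}(a_1,\dots,a_k)$ such that $a_1,\dots,a_k,a$ is part of a basis of $\mathbb Z^n$ and $w(Q,r)\le M$.*

*Proof* After a unimodular change of coordinates, $a_j=e_j$ for $j\le k$. As $b\in Q$ is not integral, $k<n$.

The classical inclusion $q-Q\subseteq n(Q-q)$ gives $Q-Q\subseteq(n+1)(Q-q)$. We also have $b+\frac1{n+1}(Q-q)\subseteq Q$. So, with $U=\{0\}^k\times\mathbb R^{n-k}$ and $D=(Q-Q)\cap U$,
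$$b+(n+1)^{-2}D\subseteq Q .$$
The first $k$ coordinates are constant and integral on the left-hand set. Its projection onto the last $n-k$ coordinates is therefore strictly lattice-free. By flatness there is a primitive $a\in U\cap\mathbb Z^n$ with $w(D,a)\le(n+1)^2f(n)$.

Since $D=-D$, we get $\max_{y\in D}a^Ty\le M$. By linear programming duality,
$$\max_{y\in D}a^Ty=\min_{r\in a+U^\perp}\ \max_{y\in Q-Q}r^Ty=\min_{r\in a+U^\perp}w(Q,r).$$
This gives the required $r$. □

**Lemma 3.6** *Let $X\subset\mathbb Q^n$ be finite, with strictly lattice-free convex hull. For every probability measure on $X$, some split set has measure at least $1/\tau$.*

*Proof* Split sets have finitely many distinct intersections with $X$. By continuity, we may therefore assume that the measure has rational weights. Represent it by a list $x_1,\dots,x_N$, with repetitions, where $N=s\binom{2n+2}{n+1}$ for some integer $s$. Put $\delta=s/(R+1)=N/\tau$.

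Suppose that every split set contains fewer than $\delta$ entries. Every entry has a fractional coordinate and so lies in a split set. In particular, every point occurs fewer than $\delta$ times.

For $k=0,\dots,n$ we construct a configuration $\mathcal X_k$ on a sublist, with convex hull $Q_k$, together with vectors $a_1,\dots,a_k\in\mathbb Z^n$ and $r_1,\dots,r_k\in\mathbb R^n$. They will satisfy:

1. $\sigma(\mathcal X_k)\ge(n+1)/n$, and $\mathcal X_k$ has rank at least $s-k(nM+2)\delta$.
2. $a_1,\dots,a_k$ is part of a basis of $\mathbb Z^n$, and $a_j^Tx\in\mathbb Z$ for all $j\le k$ and all points $x$ of $\mathcal X_k$.
3. $r_j\in a_j+\operatorname{span}(a_1,\dots,a_{j-1})$ and $w(Q_k,r_j)\le M$ for all $j\le k$.

For $k=0$, use the whole list with labels $g_i=(1,i,\dots,i^{s-1})$, and apply Lemma 3.2.

Suppose that $\mathcal X_k$ has been constructed. We may assume that it is minimal, since passing to a suitable subfamily preserves 1–3. Let $q$ be the centroid of $Q_k$, let $x_{i_0}$ be a point of $\mathcal X_k$, and let $\Lambda$ be the lattice of differences of its points.

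Apply Lemma 3.4 with $u=(q-x_{i_0})/(n+1)$. Since $\sigma(\mathcal X_k)^{-1}\le n/(n+1)$ and $0\in Q_k-x_{i_0}$, we obtain a point
$$b\in(x_{i_0}+\Lambda)\cap\Big(\tfrac n{n+1}Q_k+\tfrac1{n+1}q\Big).$$
By property 2, $a_j^Tb\in\mathbb Z$ for all $j\le k$. Lemma 3.5 now shows that $k<n$, and it supplies vectors $a$ and $r$.

Write $a=r+\sum_{j\le k}\beta_jr_j$. By subtracting integer multiples of $a_k,a_{k-1},\dots,a_1$ from $a$, in this order, we can arrange that all $|\beta_j|\le\frac12$. Call the resulting vector $a_{k+1}$, and put $r_{k+1}=r$. Then
$$w(Q_k,a_{k+1})\le M+kM/2\le nM .$$
The points $x$ of $\mathcal X_k$ with $a_{k+1}^Tx\notin\mathbb Z$ thus lie in at most $nM+2$ split sets. They account for fewer than $(nM+2)\delta$ entries.

Delete these entries one at a time, using Lemma 3.3. The rank never falls below $s-R\delta=\delta$, which exceeds the multiplicity of every point, so the lemma applies each time. The result is a configuration $\mathcal X_{k+1}$ satisfying 1–3.

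The construction therefore reaches $k=n$. But we have shown that the existence of $\mathcal X_k$ implies $k<n$. This is a contradiction. □

### 3.4 From finite sets to valid inequalities

**Theorem 3.7** *There is a function $h^*(n)=O(n^74^n)$ with the following property. For every strictly lattice-free convex set $B\subset\mathbb R^n$, some $h^*(n)$ split sets cover $B\cap\mathbb Q^n$. If $B$ is open or compact, they can be chosen to cover $B$.*

*Proof* First let $X\subseteq B\cap\mathbb Q^n$ be finite. By Lemma 3.6 and the minimax theorem, there is a probability measure on a finite collection of split sets such that, for every $x\in X$, the family $\mathcal R_x$ of those split sets that contain $x$ has measure at least $1/\tau$.

The system $\{\mathcal R_x\}$ has VC-dimension less than $7n$. Indeed, which of $k\ge n$ given split sets contain $x$ depends only on the face containing $x$ in an arrangement of $2k$ hyperplanes. The number of faces is at most
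$$\sum_{i=0}^n2^i\binom{2k}{i}\le(4ek/n)^n,$$
and this is less than $2^k$ for $k=7n$.

By the $\varepsilon$-net theorem, $X$ is covered by $t$ split sets, where $t$ depends only on $n$ and
$$t=O(n\tau\log\tau)=O\big(n^{11/2}f(n)\,4^n\big)=O(n^74^n).\tag{4}$$
Here we used $R=O(n^4f(n))$ and $\binom{2n+2}{n+1}=O(4^n/\sqrt n)$. Put $h^*(n)=t$.

Next enumerate $B\cap\mathbb Q^n$. Cover each initial segment by $t$ split sets, and colour each of its points by the index of a split set containing it. A diagonal argument gives a colouring of all of $B\cap\mathbb Q^n$ with $t$ colours, in which every finite monochromatic set lies in a single split set.

Let $Y$ be a nonempty colour class, and let $y_0,\dots,y_d\in Y$ be an affine basis of its affine hull. Let $\Delta$ be a common denominator of their coordinates. If $S(a,\beta)$ contains these points, then each number $a^Ty_i-\beta$ lies in the finite set $(0,1)\cap\Delta^{-1}\mathbb Z$. These numbers determine $a^Tx-\beta$ on the affine hull of $Y$.

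Such split sets therefore have only finitely many distinct intersections with $Y$. As every finite subset of $Y$ is contained in one of these intersections, one of them equals $Y$. Thus $t$ split sets cover $B\cap\mathbb Q^n$.

The complement of their union is a finite union of rational polyhedra, and rational points are dense in every rational polyhedron. So if $B$ is open, no point of $B$ is uncovered. A compact $B$ is contained in an open, strictly lattice-free convex set, which reduces the compact case to the open one. □

**Theorem 3.8** *Let $P$ be as in (1). Every linear inequality valid for $P$ is an $h^*(n)$-branch split cut. Hence $t(n)=O(n^74^n)$.*

*Proof* Let $V$ be the set of points of $P^{LP}$ that violate the inequality. Its projection $B$ onto the $x$-coordinates is convex and strictly lattice-free. Choose $h^*(n)$ split sets covering $B\cap\mathbb Q^n$.

The points of $P^{LP}$ whose $x$-coordinates avoid these split sets form a finite union of rational polyhedra. Suppose that one of these polyhedra met $V$. Violating the inequality is an open condition, so the polyhedron would contain a rational point of $V$. The projection of that point would be an uncovered point of $B\cap\mathbb Q^n$, which is impossible. □

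Using the bound $f(n)\le2n$ of [19] in (4) improves the estimate to $O(n^{13/2}4^n)$.

The cutting-plane algorithm of [7, Theorem 3.6] enumerates all $t$-branch split disjunctions and adds the resulting cuts. Since $\operatorname{conv}(P)$ is a polyhedron [16], Theorem 3.8 shows that this algorithm still reaches $\operatorname{conv}(P)$ in finitely many steps when $t=h^*(n)$.

## 4 Lattice-free sets that need many split sets

The lower bound in [7] places differently transformed triangles over the vertices of a cube. We keep their triangle, but add one dimension at a time. At each step we take two copies of the previous set, and use congruences to ensure that the split sets counted for the two copies are different. A box between the copies, as in [7, Theorem 4.12], forces one more split set.

Call $\Sigma\subset\mathbb Z^n$ *admissible* if it is a finite union of sets $\{a\in\mathbb Z^n:v^Ta=\alpha\}$, where $v\in\mathbb Z^n$ is primitive and $\alpha$ is a nonzero integer. An admissible set does not contain $0$.

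**Lemma 4.1** *If $n\ge2$ and $\Sigma\subset\mathbb Z^n$ is admissible, then there is $U\in SL_n(\mathbb Z)$ such that $\Sigma'=\{a\in\mathbb Z^n:U^Ta\in\Sigma\}$ is admissible and disjoint from $\Sigma$.*

*Proof* Consider each ordered pair $(v,\alpha),(v',\alpha')$ of equations defining $\Sigma$, including pairs of equal equations. Assign to it its own odd prime $p$ not dividing $\alpha$. Choose $\mu\in\mathbb F_p\setminus\{0\}$ with $\mu\alpha\ne\alpha'$ in $\mathbb F_p$. Since $SL_n(\mathbb F_p)$ is transitive on nonzero vectors, some $U_p\in SL_n(\mathbb F_p)$ satisfies $U_pv'=\mu v$.

The groups $SL_n(\mathbb F_p)$ are generated by elementary matrices. By the Chinese remainder theorem, one matrix $U\in SL_n(\mathbb Z)$ therefore reduces to all the $U_p$. If $v^Ta=\alpha$, then
$$v'^TU^Ta\equiv\mu\alpha\not\equiv\alpha'\pmod p .$$
So $\Sigma$ and $\Sigma'$ are disjoint. The set $\Sigma'$ is admissible because each $Uv'$ is primitive. □

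We need two results from [7].

- By [7, Lemma 4.3], there are $\varepsilon>0$ and a rational triangle $T_0$ such that any two split sets leave area at least $\varepsilon$ of $T_0$ uncovered. This triangle contains $0,e_1,e_2$ and has no interior integer point.
- By [7, Lemma 4.5], suppose that any two split sets leave positive area of a compact set $K\subset\mathbb R^2$ uncovered, and let $L\ge3$. Then there is a finite set of nonzero vectors such that, in every cover of $K$ by $L$ split sets, at least three defining vectors belong to this set.

The second statement also holds for covers by fewer than $L$ split sets, since we can pad them with split sets whose defining vectors lie outside the finite set.

**Lemma 4.2** *Fix $L\ge3$. For every $n\ge2$ there are a rational polytope $K_n\subset\mathbb R^n$, a finite set $Z_n\subset\mathbb Z^n$ with affine hull $\mathbb R^n$, and an admissible set $\Sigma_n$, such that*

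(i) *no point $\theta x+(1-\theta)z$ with $0<\theta\le1$, $x\in K_n$ and $z\in\operatorname{conv}(Z_n)$ is integral;*

(ii) *in every list of at most $L$ split sets covering $K_n$, at least $2^n-1$ members have defining vectors in $\Sigma_n$.*

*Proof* For $n=2$, let $Z_2=\{0,e_1,e_2\}$. Let $K_2$ be a rational triangle in the interior of $T_0$ such that $T_0\setminus K_2$ has area less than $\varepsilon$. The points in (i) are interior to $T_0$, so (i) holds. Property (ii) follows from the two quoted results, since every finite set of nonzero integer vectors lies in an admissible set.

Given the objects in dimension $n$, take $U$ and $\Sigma_n'$ from Lemma 4.1. Put $\rho=L+1$ and $C=[0,\rho]^n\times[\frac14,\frac34]$, and define
$$K_{n+1}=\operatorname{conv}\big((K_n\times\{0\})\cup(UK_n\times\{1\})\cup C\big),$$
$$Z_{n+1}=(Z_n\times\{0\})\cup(UZ_n\times\{1\}),$$
$$\Sigma_{n+1}=\big((\Sigma_n\cup\Sigma_n')\times\mathbb Z\big)\cup\big(\mathbb Z^n\times\{\pm1,\dots,\pm2\rho\}\big).$$
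The set $Z_{n+1}$ has affine hull $\mathbb R^{n+1}$, and $\Sigma_{n+1}$ is admissible.

An integral point of the form in (i) has last coordinate 0 or 1. It is therefore a combination of points from a single one of these two layers, which contradicts (i) in dimension $n$.

For (ii), take a cover of $K_{n+1}$ by at most $L$ split sets, and write their defining vectors as $(a,a_{n+1})$. A member meets each of the two layers in a split set with defining vector $a$ if $a\ne0$, and misses both layers if $a=0$. By induction, the lower layer gives $2^n-1$ members with $a\in\Sigma_n$. The upper layer gives $2^n-1$ members with $U^Ta\in\Sigma_n$, that is, with $a\in\Sigma'_n$. These two groups are disjoint.

A member with $a\ne0$ covers at most a fraction $1/\rho$ of the volume of $C$. To see this, integrate along a coordinate $j\le n$ with $a_j\ne0$. The same bound holds for a member with $|a_{n+1}|>2\rho$, by integrating along the last coordinate.

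Since $L<\rho$, some member has $a=0$ and $0<|a_{n+1}|\le2\rho$. It belongs to neither of the two groups. In all, at least $2(2^n-1)+1=2^{n+1}-1$ members have defining vectors in $\Sigma_{n+1}$. □

**Theorem 4.3** *For every $n\ge2$ there is a bounded set $P\subset\mathbb Z^n\times\mathbb R$ of the form (1) such that $\operatorname{conv}(P)$ is full-dimensional and has a facet-defining inequality that is not a $(2^n-2)$-branch split cut. Hence $t(n)\ge2^n-1$.*

*Proof* Apply Lemma 4.2 with $L=2^n$, and let
$$P^{LP}=\operatorname{conv}\big((K_n\times\{1\})\cup(Z_n\times\{-1,0\})\big).$$
By (i), no point of $P^{LP}$ with $y>0$ has integral $x$. So $y\le0$ is valid for $P$. Since $P$ contains $Z_n\times\{-1,0\}$, its convex hull is full-dimensional and $y\le0$ defines a facet.

All points of $K_n\times\{1\}$ violate this inequality. Any split sets from which it is derived must therefore cover $K_n$. By (ii), there are at least $2^n-1$ of them. □

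## 5 Concluding remarks

Theorems 3.8 and 4.3 show that $\log_2t(n)$ lies between $n-o(1)$ and $2n+O(\log n)$. The same bounds hold for the number of split sets needed to cover every strictly lattice-free compact convex set in $\mathbb R^n$. This covering number is also used to bound the size of branch-and-cut certificates from below [4]. Our upper bound is an existence result, and we have not studied the cost of finding the cover.

The exponential factor in the upper bound enters only through Lemma 3.2, where $\binom{2n+2}{n+1}$ comes from counting monomials of degree about $n$ in $n$ variables. The number $2^n$ in the lower bound suggests a parity argument, as in Doignon's theorem [9]. The obstacle is that deleting points can shrink the lattice they generate, and parities change with it. The invariant $\sigma$ is defined without reference to a lattice and so avoids this difficulty. We leave open whether $t(n)\le2^n\,\mathrm{poly}(n)$.
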